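# Exceeding the limiting current by current reversal in a conductor with two cations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting current of an electrochemical cell is usually regarded as a bound on the mean current of every protocol. We show that it need not be one. We study one-dimensional electroneutral Nernst–Planck transport in a medium with a fixed negative charge and two cations of equal valence, only one of which reacts at the electrodes. If the inert ion is at least as mobile as the active ion, no periodic protocol exceeds the steady limiting current on average. If it is less mobile, there is an explicit critical fraction of inert ions. Above this fraction, the mean current is bounded independently of the peak current $j_0$. Below it, the best mean current in periodic operation grows without bound, at the exact order $j_0/(\log j_0)^3$. This order is attained by reversing the current on a hierarchy of scales, and reversal is necessary. When the inert fraction is sufficiently small, the same growth can be obtained from a uniform initial state.

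## I. Introduction

A current that consumes ions at an electrode depletes them there. The largest steady current that transport can support is the limiting current, and it restricts the operation of plating baths, batteries, and membrane cells [1]. Known ways of exceeding it rely on additional physics, such as electroconvection, surface conduction, or membrane discharge [2–4]. Here we ask whether it can be exceeded on average solely by choosing how the current varies in time.

The classical answer is no. When the active species obeys a linear diffusion equation, its time-averaged concentration solves the steady problem, so pulsing cannot raise the mean current above the steady limit [5,6]. Mannattil and Mahadevan [7] recently asked the corresponding question over a finite time: are the capacity gains from current control fundamentally bounded? For linear diffusion on a half-line with $0\le j\le j_0$, they found that the gain over constant current is at most $4/\pi$, however large $j_0$ is. Their optimal protocol is bang–ride, and it outperforms pulses. Conditions for bang–ride optimality, and finite-dimensional examples in which it fails, are given in Refs. [8,9].

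We show that a second mobile ion can change these conclusions. Our setting is the standard model of an ion exchanger with two counterions [10]. Models of this type describe proton-exchange membranes contaminated by a foreign cation, which collects at the cathode, displaces the protons, and produces a limiting current [11,12]. Except at the critical fraction itself, we determine for which parameters periodic currents can have an arbitrarily large mean. In that regime we find the best mean current up to a constant factor.

The mechanism has two known ingredients. Ions of unequal mobility form sharp and spreading fronts under a current [13,14]. In addition, a convex conservation law run forward and then backward does not return to its initial state once shocks have formed. This effect underlies Lasry–Lions regularization [15] and has been studied on the whole line for equations driven by oscillating signals [16,17]. We use it to move ions away from a wall at almost no cost in net charge, while respecting a concentration constraint in the presence of diffusion.

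Our results concern the transport model alone. Both electrodes are assumed reversible for the active ion, and kinetics, double layers, and heating are neglected. The constants in the large-$j_0$ estimates are not optimized.

Section II gives the model and the theorems. Section III treats the regimes of bounded gain, Sec. IV constructs the reversing protocol, and Sec. V concludes. Appendix A proves three lemmas used in the construction, and Appendix B proves the matching bound for all protocols.

## II. Limiting currents in a conductor with two cations

### A. Nernst–Planck transport

Consider a slab $0\le x\le1$ with a uniform fixed charge. Let $s(x,t)$ be the fraction of this charge balanced by the inert cation, so that the active cation has fraction $1-s$. We measure time in units of the diffusion time of the active ion, and write $r>0$ for the ratio of the inert to the active diffusivity. With electric potential $\phi$, the two fluxes are
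$$N_1=\partial_xs-(1-s)\partial_x\phi,\qquad N_2=-r(\partial_xs+s\,\partial_x\phi).$$
The current $j(t)=-(N_1+N_2)$ is positive when directed toward $x=0$. Eliminating $\phi$ gives
$$\partial_ts=\partial_x\left[D(s)\partial_xs+j(t)H(s)\right],\qquad D(s)=\frac{r}{1-(1-r)s},\qquad H(s)=sD(s).\tag{2.1}$$
The bracket vanishes at both electrodes, so the mean inert fraction $\theta=\int_0^1s\,dx$ is conserved.

The function $H$ is concave for $r\ge1$. For $r<1$ and $0\le p\le1$,
$$rp\le H(p)\le1,\qquad H''(p)\ge2r(1-r),\qquad p-\frac{H(p)}{H'(p)}=(1-r)p^2.\tag{2.2}$$

We require the active fraction to stay at or above a prescribed value $1-a$, where $0<\theta<a\le1$. A protocol and its solution are *admissible* if $0\le s\le a$ throughout. By the maximum principle, it suffices to check $s\le a$ at the two electrodes, both for admissible initial data and for periodic solutions. Currents are piecewise Hölder continuous and may have either sign. Initial data are Hölder continuous. The net charge is $Q(t)=\int_0^tj\,dt'$.

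### B. Steady and periodic limiting currents

Steady states have $s\propto e^{-jx}$. The steady limiting current $j_{\rm L}$ therefore solves
$$\theta=\frac{a}{j_{\rm L}}\left(1-e^{-j_{\rm L}}\right).\tag{2.3}$$
We define the *periodic limiting current* $j_{\rm P}(j_0)$ as the supremum of the mean current over admissible time-periodic solutions with $|j|\le j_0$. Its behavior depends on the critical fraction
$$\theta^\star=(1-r)a^2.\tag{2.4}$$
Below, $c$ and $C$ denote positive constants that depend only on $r$, $a$, and $\theta$.

**Theorem 1.**

(a) *If $r\ge1$, every admissible protocol satisfies*
$$Q(T)\le j_{\rm L}T+\frac{a-\theta}{H(a)}.$$
*Hence $j_{\rm P}(j_0)=j_{\rm L}$ for all $j_0\ge j_{\rm L}$.*

(b) *If $r<1$ and $\theta>\theta^\star$, every admissible protocol satisfies*
$$Q(T)\le\frac{a-\theta^\star}{\theta-\theta^\star}\,T+\frac{a-\theta}{H(a)}.$$

(c) *If $r<1$ and $\theta<\theta^\star$, then for all sufficiently large $j_0$,*
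$$\frac{c\,j_0}{(\log j_0)^3}\le j_{\rm P}(j_0)\le\frac{C\,j_0}{(\log j_0)^3}.$$

For example, take $a=1$ and $r=1/7$, roughly the ratio for Na$^+$ and H$^+$ in water. Then $\theta^\star=6/7$. At $\theta=1/2$ the steady limit is $j_{\rm L}\approx1.59$, whereas the mean of a periodic current can be arbitrarily large.

The upper bound in (c) follows from a bound on the total charge that must be moved back and forth.

**Theorem 2.** *For any $r>0$, every admissible protocol with $Q(T)\ge C\max(1,T)$ satisfies*
$$\int_0^T|j|\,dt\ \ge\ c\,Q(T)\left[\log\frac{Q(T)}{T}\right]^3.\tag{2.5}$$

If $j\ge0$, the left side equals $Q(T)$. Protocols that never reverse, including all on–off pulses, therefore transfer at most a constant multiple of $\max(1,T)$, whatever their peak current.

Theorem 1(c) concerns established periodic operation. For small $\theta$, we can also satisfy the constraint during start-up.

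**Theorem 3.** *For $r<1$ there is $\theta_0=\theta_0(r,a)>0$ with the following property. Let $\theta\le\theta_0$, $s(x,0)=\theta$, and $T\ge1$. For all sufficiently large $j_0$, the supremum of $Q(T)$ over admissible protocols with $|j|\le j_0$ lies between $c\,j_0T/(\log j_0)^3$ and $C\,j_0T/(\log j_0)^3$.*

In such a cell, the capacity gain over all nonreversing protocols is unbounded as $j_0\to\infty$.

### C. Comparison functions

The cumulative amount $M(x,t)=\int_0^xs\,dx'$ satisfies
$$M_t=D(M_x)M_{xx}+jH(M_x),\qquad M(0,t)=0,\qquad M(1,t)=\theta.\tag{2.6}$$
Admissible solutions obey
$$\theta-a(1-x)\le M\le ax.\tag{2.7}$$

Outside a neighborhood of $[0,1]$, we modify $D$ so that it is smooth, positive, and eventually constant, keeping $H(p)=pD(p)$. This does not affect admissible solutions. Equation (2.6) is then uniformly parabolic. For any protocol it has a unique solution, with $M_x$ Hölder continuous up to the boundary [18,19]. We use two standard facts.

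*Comparison.* Let $W$ be Lipschitz on a space-time rectangle, with $W_x$ Lipschitz in $x$. We call $W$ a supersolution if $W_t\ge D(W_x)W_{xx}+jH(W_x)$ almost everywhere. If $M\le W$ initially and on the two sides, then $M\le W$ throughout. Indeed, $w=M-W$ satisfies $w_t\le(\alpha_1w_x)_x+\alpha_2w_x$ with bounded coefficients and $\inf\alpha_1>0$, so the weak maximum principle applies. Subsolutions are treated in the same way.

*Periodic forcing.* The difference of two solutions solves the corresponding linear equation with zero boundary values. By the boundary Hölder estimate and Harnack's inequality [19], the period map of a periodic current is a strict contraction in the supremum norm. There is therefore a unique periodic solution, and every solution converges to it uniformly.

Most of our comparison functions come from one family of Hopf type. Given $J>0$, define
$$\Phi_p(x,A)=\max_{0\le z\le p}\left[zx-AH(z)+\frac{z-z\log z}{J}\right],\tag{2.8}$$
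where $A\ge0$ if $r<1$, and $A\le0$ if $r\ge1$. In both cases $AH$ is convex.

For $p>0$, the maximizer $P$ equals $p$ when
$$x\ge x_p:=AH'(p)+J^{-1}\log p,$$
and otherwise solves $x=AH'(P)+J^{-1}\log P$. Hence
$$\partial_x\Phi_p=P,\qquad\partial_A\Phi_p=-H(P),\qquad0\le D(P)\,\partial_x^2\Phi_p\le JH(P).$$
It follows that, with any additive constant and any $x_0$,
$$\begin{aligned}\Phi_p(x,A(t))&\ \text{ is a supersolution if }A'\le-j-J,\\-\Phi_p(x_0-x,A(t))&\ \text{ is a subsolution if }A'\le j-J.\end{aligned}\tag{2.9}$$
For $r<1$ and $0\le z\le p\le1$, Eq. (2.2) also gives
$$zx-AH(z)\le\Phi_p(x,A)\le J^{-1}e^{J(x-rA)}.\tag{2.10}$$

## III. Regimes in which the gain is bounded

In both cases we show that too much net charge forces $s(0,t)>a$. Fix $\tilde a$ slightly larger than $a$, and set $\tilde A=(\tilde a-\theta)/H(\tilde a)$.

### A. Fast inert ions

Let $r\ge1$, and choose $J$ so that $\theta=\tilde a(1-e^{-J})/J$. Define
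$$B=\frac{\tilde a}{J}-\Phi_{\tilde a}\left(\frac{\log\tilde a}{J}-x,\ A(t)\right),\qquad A(t)=Q(t)-Jt-\tilde A.$$
Taking $z=\tilde a$ in Eq. (2.8) gives $B\le\tilde ax+AH(\tilde a)$. Thus $B\le M$ initially, by Eq. (2.7).

At $A=0$, the function $B$ equals $\tilde a(1-e^{-Jx})/J$, which has the same boundary values as $M$. Since $B$ increases with $A$, it lies below $M$ at both electrodes while $A\le0$.

If $A$ ever reached zero, comparison up to the first such time would give $s(0,t)\ge\tilde a>a$. Hence $Q(T)<JT+\tilde A$. Letting $\tilde a\downarrow a$ proves Theorem 1(a).

### B. Slow inert ions above the critical fraction

Let $r<1$ and $\theta>\tilde\theta:=(1-r)\tilde a^2$. Set $J=(\tilde a-\tilde\theta)/(\theta-\tilde\theta)$ and $Z(t)=Q(t)-Jt$, and let $t_1$ minimize $Z$ on $[0,T]$. For $t_1\le t\le T$, define
$$B=\theta-\Phi_{\tilde a}\left(1-x-\frac{1-\log\tilde a}{J},\ A(t)\right),\qquad A(t)=Z(t)-Z(t_1)\ge0.$$
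We have $B\le\theta$ and
$$B\le\theta-\tilde a(1-x)+AH(\tilde a).\tag{3.1}$$
Thus $B\le M$ at time $t_1$, and at both electrodes while $A\le\tilde A$.

The identity in Eq. (2.2) gives $\tilde AH'(\tilde a)=1-1/J$. At $A=\tilde A$ and $x=0$, the maximizer is therefore $\tilde a$, so that $B=0$ and $B_x=\tilde a$ there. If $A$ reached $\tilde A$, comparison would again give $s(0,t)>a$. Hence $Z(T)<Z(t_1)+\tilde A\le\tilde A$. Letting $\tilde a\downarrow a$ proves Theorem 1(b).

## IV. Reversing currents with unbounded mean

We first describe the idea. A fast reverse stroke of charge $q$ carries the inert ions away from $x=0$. When $r<1$, concentrated regions move faster, so the front becomes a shock and the rear becomes a fan, with concentration $p$ at $x=qH'(p)$. A forward stroke of nearly equal charge closes the fan but cannot undo the shock. The ions end up more widely spread, which leaves room for further forward current.

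A fan that reaches concentration $a$ holds an amount $q[aH'(a)-H(a)]$, and it fits in the cell if $qH'(a)\le1$. The largest such amount is $\theta^\star$.

For the construction, assume $r<1$ and $\theta<\theta^\star$. Choose $0<b<a$ with $\theta<(1-r)b^2$, and set
$$b_1=\frac{a+b}{2},\qquad A_1=\frac1{H'(b)},\qquad A_2=\frac{b-\theta}{H(b)},\qquad\nu=\frac1{j_0}.$$
Equation (2.2) gives $A_2-A_1=[(1-r)b^2-\theta]/H(b)>0$. We measure the accumulation near $x=0$ by the *excess*
$$h(p)=\max_{0\le x\le1}\,[M(x)-px].$$
It is nonnegative and nonincreasing in $p$, and $h(0)=\theta$.

### A. Pushes and swings

Let $\kappa=a-b_1-b_1\log(a/b_1)\in(0,1)$. A *push* of charge $\delta$ applies the current $\kappa/\delta$ for a time $\delta^2/\kappa$.

**Lemma 1.** *If $\delta$ is sufficiently small and $h(b_1)=0$ before a push, then $M\le ax$ throughout it. Each $h(p)$ with $0\le p\le a$ increases by at most $\delta$.*

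To define a *swing* of size $q\le A_1$, put
$$R=\frac q\nu,\qquad J=\frac{j_0}{\sqrt R},\qquad d=\frac{\log R}{rJ}.\tag{4.1}$$
The swing applies $-j_0$ for a time $q/(j_0-J)$, and then $+j_0$ for a time $(q-d)/(j_0+J)$. It stops slightly short so that the diffusive edge of the returning ions does not strike the electrode at full current.

For large $R$, a swing lasts at most $3q\nu$, and its reverse stroke carries charge $q/(1-R^{-1/2})$. It produces a net loss of charge that is positive and at most
$$\lambda(q)=C\nu\sqrt{q/\nu}\,\log(q/\nu).\tag{4.2}$$

For $p'<p$, define the convexity gap
$$G(p',p)=H(p')-H(p)+(p-p')H'(p)\ \ge\ r(1-r)(p-p')^2.\tag{4.3}$$

**Lemma 2.** *Let $R$ be sufficiently large, and suppose that $M\le ax$ before a swing. Then $M\le ax$ throughout it, and no $h(p)$ with $b\le p\le a$ is larger afterward. Moreover, for such $p$, the swing resets $h(p)$ to zero if beforehand*
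$$h(p')\le q\,G(p',p)$$
*for $p'=0$ or for some $p'\in[b,p)$.*

Since $A_1G(0,b)=(1-r)b^2>\theta$, a swing of size $A_1$ always resets $h(b)$.

The last lemma says that an electrode is safe when few inert ions are near it.

**Lemma 3.** *Suppose that $|j|\le1/\nu$ and $M\le b\nu/3$ for $0\le x\le\nu$ and $t_0-4\nu^2/r\le t\le t_0$. Then $M(x,t_0)\le bx$ for $0\le x\le\nu$. The same statement holds for $\theta-M(1-x,t)$.*

These lemmas are proved in Appendix A. Their size requirements depend only on $r$, $a$, and $b$.

### B. A multiscale cycle

Take $j_0=2^n$ with $n$ large. For $0\le k\le n$, define
$$\delta=n^3\nu,\qquad\eta=\frac{b_1-b}{n},\qquad p_k=b_1-k\eta,\qquad q_k=\frac{2^k\delta}{r(1-r)\eta^2}.\tag{4.4}$$
Let $v(m)$ be the exponent of the largest power of two dividing $m$, with $v(0)=n$.

The cycle $\mathcal C_n$ consists of steps $m=0,\dots,2^n-1$. Step $m$ is a swing of size $\min(q_{v(m)},A_1)$ followed by a push of charge $\delta$. For large $n$, all currents satisfy $|j|\le j_0$, all swings have $R\ge n^5$, and $q_n>A_1$.

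*The constraint at $x=0$.* Suppose that $M\le ax$ at the start of the cycle. We claim that this inequality persists, and that $h(p_{v(m)})=0$ after swing $m$. We argue by induction on $m$.

A swing of size $A_1$, such as the first one, resets $h(b)$ and hence every $h(p_k)$. Any other swing has size $q_k$ with $k=v(m)<n$. Since $v(m-2^k)\ge k+1$, the excess $h(p_{k+1})$ vanished after swing $m-2^k$. There have been $2^k$ pushes since then, so Lemmas 1 and 2 give
$$h(p_{k+1})\le2^k\delta\le q_kG(p_{k+1},p_k).$$
By Lemma 2, the swing resets $h(p_k)$. In either case $h(b_1)=0$ after the swing, so Lemma 1 applies to the next push. This proves the claim.

*Charge and duration.* At most $2^{n-k}$ steps have $v(m)=k$, and $q_k/\nu$ is a constant multiple of $2^kn^5$. Equation (4.2) gives
$$\sum_{k=0}^n2^{-k}\lambda(q_k)\le C\nu n^{5/2}\log n=o(\delta).\tag{4.5}$$
The net charge $Q_n$ and duration $\tau_n$ of the cycle thus satisfy
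$$Q_n=[1-o(1)]\,n^3,\qquad\tau_n\le3\nu\sum_{k=0}^n2^{n-k}q_k+\frac{2^n\delta^2}{\kappa}\le Cn^62^{-n}.\tag{4.6}$$
Its mean current is at least $c\,2^n/n^3$.

*Largest fall in charge.* Any $N$ consecutive steps of a cycle include at most $2^{-k}N+1$ with $v(m)=k$. Their swings lose at most $N\,o(\delta)+(n+1)\lambda(A_1)$, while their pushes deliver $N\delta$. Their net charge is therefore at least $-o(1)$, uniformly in $N$.

Within one step, $Q$ rises at most $\delta$ above its starting value and falls at most $A_1+o(1)$ below it. Consequently,
$$Q(t)-Q(t')\ge-A_1-o(1)\qquad\text{for }t'\le t.\tag{4.7}$$
This holds within $\mathcal C_n$, and also across $\mathcal C_{n-1}$ or $\mathcal C_n$ followed by $\mathcal C_n$.

### C. The second electrode

Reverse strokes drive inert ions toward $x=1$, so we must also check the constraint there. Put $\varepsilon=(A_2-A_1)/2$. We now use Eq. (2.8) with $J=n^2$, and set $Z(t)=Q(t)-n^2t$.

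Consider a time interval beginning at $t_1$, on which $|j|\le2^n$ and the following conditions hold:

1. $M(x,t_1)\ge\theta-a(1-x)$.
2. $Z(t)\ge Z(t_1)$ for all $t$.
3. $Z(t)-Z(t')\ge-A_2+\varepsilon$ for all $t'\le t$.

Define
$$A(t)=\min\left\{Z(t)-Z(t_1),\ A_2+Z(t)-\max_{[t_1,t]}Z\right\}.$$
Then $0\le A\le A_2$ and $A'\le j-J$, so $\theta-\Phi_a(1-x,A)$ is a subsolution. It lies below $M$ at time $t_1$ and at $x=1$. It also does so at $x=0$, because $\Phi_a(1,A)\ge b-A_2H(b)=\theta$.

Whenever $Z(t)\ge Z(t_1)+\varepsilon$, we have $A\ge\varepsilon$. Comparison and Eq. (2.10) then give, for large $n$,
$$\theta-M(1-x,t)\le e^{1-r\varepsilon n^2}\le b\nu/3\qquad(0\le x\le\nu).$$
Over a time $4\nu^2/r$, the function $Z$ changes by $o(1)$. Lemma 3 therefore yields
$$\theta-M(1-x,t)\le bx\quad(0\le x\le\nu)\qquad\text{whenever }Z(t)\ge Z(t_1)+2\varepsilon.\tag{4.8}$$
In particular, $s(1,t)\le b<a$ at those times.

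### D. Periodic operation and start-up

*Proof of Theorem 1(c).* Repeat $\mathcal C_n$ periodically. The solution that starts a cycle from $M=\theta x$ satisfies $M\le ax$ for all time, and it has $s\ge0$. Both properties pass to the periodic solution to which it converges.

By Eq. (4.6), $n^2\tau_n=o(1)$ and each period increases $Z$. Equation (4.7) then gives condition 3 for all times. Let $t_1$ minimize $Z$ on $[0,\infty)$, and consider the solution that starts from $M=\theta x$ at $t_1$. It satisfies Eq. (4.8) at all large times and converges to the same periodic solution.

The periodic solution thus obeys the constraint at both electrodes. Taking $n=\lfloor\log_2j_0\rfloor$ proves the lower bound. For the upper bound, apply Theorem 2 over many periods. A mean current $\bar j\ge C$ must satisfy $c\,\bar j(\log\bar j)^3\le j_0$. ∎

*Proof of Theorem 3.* Take $b=a/2$ and $\theta\le(1-r)b^2/2$. Then $\varepsilon$ is bounded below and $A_2$ is bounded above, independently of $\theta$. All the preceding estimates therefore hold for $n\ge n_0(r,a)$. Increase $n_0$ so that
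$$\sum_{n\ge n_0}\tau_n\le\tfrac14,\qquad n_0^2\ge8A_2,\qquad2^{n_0}\ge2n_0^2.$$
Since $j_{\rm L}\to\infty$ as $\theta\to0$, we can choose $\theta_0$ so that $j_{\rm L}\ge2n_0^2$ for $\theta\le\theta_0$.

First apply the constant current $2n_0^2$ for a time $1/4$. This is admissible, because comparison gives
$$\theta x\le M\le a(1-e^{-j_{\rm L}x})/j_{\rm L}.$$
Next run $\mathcal C_{n_0},\mathcal C_{n_0+1},\dots$ once each, up to index $\lfloor\log_2j_0\rfloor$, and then repeat the last cycle. Section IV B gives the constraint at $x=0$ throughout.

For the constraint at $x=1$, consider a cycle $\mathcal C_n$ and assume inductively that the preceding stage is admissible. That stage increases $Z=Q-n^2t$ by at least $n^2/4\ge2A_2$. Condition 3 holds over the two stages, by Eq. (4.7). The minimum of $Z$ over them is therefore attained at a time $t_1$ in the earlier stage, where condition 1 holds. During the later stage, $Z\ge Z(t_1)+A_2\ge Z(t_1)+2\varepsilon$. Equation (4.8) completes the induction.

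The last cycle is reached before time $1/2$, so Eqs. (4.6) and (4.7) give the lower bound for $T\ge1$. The upper bound follows from Theorem 2. ∎

## V. Conclusions

In the two-cation model, the steady limiting current bounds the mean of every periodic protocol when the inert ion is at least as mobile as the active one. When the inert ion is slower and its fraction is below $(1-r)a^2$, transport sets no bound on the mean current in periodic operation. A large mean current $\bar j$ requires a peak current of order $\bar j(\log\bar j)^3$, and that order is sufficient.

The cube has a simple origin. About $n\sim\log j_0$ length scales separate the boundary layer from the cell size, and they share the available range of concentration. Each receives a contrast of order $1/n$. A shock with that contrast moves ions with an efficiency of order $1/n^2$, and this cost is paid on each of the $n$ scales.

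We have not treated the borderline case $\theta=\theta^\star$ or found the exact value of $j_{\rm P}$ above it. For $\theta_0<\theta<\theta^\star$, we do not know whether the fast periodic states can be reached from a uniform state without violating the constraint on the way. It would also be useful to learn how much of the gain survives with mobile anions or a bound on the voltage.

## Appendix A: Estimates for pushes and swings

*Proof of Lemma 1.* Measure $Q$ from the start of the push, and let $h$ be the excess at that time. The function $px+h(p)+H(p)Q(t)$ solves the equation in (2.6) and lies above $M$ initially and at both ends. Hence $h(p)$ increases by at most $\delta$. In particular, $M\le b_1x+\delta$.

With $j=\kappa/\delta$, let
$$\varphi(x)=\frac aj\left(1-e^{-jx}\right),\qquad x_1=\frac1j\log\frac a{b_1}.$$
For small $\delta$ we have $x_1\le1$. The function $\varphi$ is a steady solution, satisfies $\varphi\ge b_1x$ on $[0,x_1]$, and has $\varphi(x_1)=b_1x_1+\delta$. Comparison gives $M\le\varphi\le ax$ on $[0,x_1]$. For $x\ge x_1$, we have $M\le\varphi(x_1)+b_1(x-x_1)\le ax$. ∎

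*Proof of Lemma 3.* On the given rectangle, let
$$W=\frac{b\nu}{2}\left[1-e^{-2x/\nu}+\frac{r(t_0-t)}{4\nu^2}\right].$$
Then $W_x=be^{-2x/\nu}$, and
$$D(W_x)W_{xx}+jH(W_x)\le-\frac{H(W_x)}{\nu}\le-\frac{rb}{e^2\nu}\le-\frac{rb}{8\nu}=W_t.$$
Also, $W\ge0$ at $x=0$, and $W\ge b\nu/3$ initially and at $x=\nu$. Therefore $M(x,t_0)\le W(x,t_0)\le bx$. The second statement follows because $\theta-M(1-x,t)$ solves Eq. (2.6) with current $-j$. ∎

*Proof of Lemma 2.* Use Eq. (2.8) with the value of $J$ in Eq. (4.1). Let $A$ start from zero and satisfy $A'=-j-J$. It rises to $q$ during the reverse stroke and falls to $d$ during the forward stroke. Here $h$ denotes the excess before the swing.

For $b\le p\le a$, Eq. (2.10) gives
$$\Phi_p(x,0)\ge px,\qquad\Phi_p(0,A)\ge0,\qquad\Phi_p(1,A)\ge b-A_1H(b)>\theta.$$
By comparison,
$$M\le\Phi_p(x,A)+h(p)\tag{A1}$$
throughout the swing. In particular $M\le\Phi_a$, since $h(a)=0$.

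During the reverse stroke, $ax$ is a supersolution, so $M\le ax$. Whenever $A\ge d$ and $x\le\nu$, Eq. (2.10) gives
$$M\le\Phi_a(x,A)\le3\nu/\sqrt R\le b\nu/3.$$
For large $R$, the condition $A\ge d$ holds during the forward stroke and for a time $4\nu^2/r$ before it. Lemma 3 and the bound $\partial_x\Phi_p\le p$ therefore show that, throughout the forward stroke,
$$M\le bx\quad(x\le\nu),\qquad\Phi_p(x,A)\le px\quad(x\ge\nu).\tag{A2}$$
Equations (A1) and (A2) give $M\le px+h(p)$ during that stroke. This proves the first two assertions.

It remains to prove the reset. Equation (A1) holds with $p'$ in place of $p$; for $p'=0$ it reads $M\le\theta$. Consider the turning point, where $A=q$.

For $x\le x_p$, we have $\Phi_a=\Phi_p$, so $M\le\Phi_p$. For $x\ge x_p$, the maxima defining $\Phi_p$ and $\Phi_{p'}$ occur at $p$ and $p'$. Let $F(z)=qH(z)+(z\log z-z)/J$, so that $x_p=F'(p)$. Convexity of $z\log z$ gives
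$$\Phi_p-\Phi_{p'}\ge(p-p')F'(p)-F(p)+F(p')\ge qG(p',p)\ge h(p').$$
Thus $M\le\Phi_p$ everywhere at the turning point. Comparison preserves this inequality during the forward stroke, and Eq. (A2) gives $M\le px$ at its end. ∎

## Appendix B: The cost of a large mean current

We prove Theorem 2. The idea is that each scale without a sufficiently large reversal adds a definite amount to the concentration at the electrode, so there can be few such scales.

Write $Q=Q(T)$, $V=\int_0^T|j|\,dt$, and $J=Q/(2T)$. Set $\beta=\theta/2$ and $u_0=\beta/H(\beta)$. Choose $\gamma>0$ so that
$$\gamma\le\frac\theta4,\qquad2\gamma\le\min_{[\beta,2]}H,\qquad4\gamma\max_{[\beta,2]}|H''|\le1.\tag{B1}$$
By taking the constant in the hypothesis large, we may assume that $Q\ge4(u_0+1)$ and that $J$ is large. In particular, $J\ge\beta^{-2}$.

Define
$$Z(t)=Q(t)-Jt,\qquad u(t)=\max\left\{u_0,\ \max_{[0,t]}Z\right\},\qquad q(t)=u(t)-Z(t).$$
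Then $Z(T)=Q/2$. An *excursion* is a maximal time interval on which $q>0$. Its *level* is the constant value of $u$ there, and its *depth* is the maximum of $q$. The depths of the excursions with level above $u_0$ sum to at most $\int_0^T|Z'|\,dt\le2V$.

Let $\mathcal S$ be the set of powers of two in $[J^{-1/2},1]$. Fix $\Lambda\ge1$ and a level $\ell\in(u_0+1,Q/2)$. Call $m\in\mathcal S$ *calm* for $\ell$ if every excursion with level in $[\ell-m,\ell]$ has depth at most $\Lambda m$.

**Lemma 4.** *For an admissible protocol, fewer than $\sqrt\Lambda/\gamma$ scales are calm for $\ell$.*

*Proof.* Suppose otherwise, and select exactly $\lceil\sqrt\Lambda/\gamma\rceil$ calm scales. For each of them, let $w_m(u)$ equal zero for $u\le\ell-m$, equal one for $u\ge\ell-m/2$, and be linear in between. These ramps occupy intervals with disjoint interiors. For real $x$, put
$$B^0(x,u)=\beta x+\gamma\sum_m m\,w_m(u)\tanh\frac{x}{m\sqrt\Lambda}.$$
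By Eq. (B1),
$$\beta\le B^0_x\le2,\qquad B^0(0,u)=0,\qquad B^0(1,u)\le\theta,\qquad B^0_u\le2\gamma\le H(B^0_x).\tag{B2}$$

Let $B(x,q,u)$ solve $B_q=-H(B_x)$ with $B=B^0$ at $q=0$. Along the characteristic $x=\xi+qH'(p)$, where $p=B^0_x(\xi,u)$, we have
$$B_x=p,\qquad B_{xx}=\frac{B^0_{xx}}{1+qH''(p)B^0_{xx}}.$$

We evaluate $B$ at $(q(t),u(t))$ up to the first time at which $Z=\ell$. Before any ramp has started, $B^0$ is linear. Afterward, let $m$ be the smallest selected scale whose ramp has started. Summing a geometric series gives $|B^0_{xx}|\le2\gamma/(\Lambda m)$, and calmness gives $q\le\Lambda m$. The denominator above is therefore at least $1/2$. Characteristics do not cross, and
$$|B_{xx}|\le\frac{4\gamma}{\Lambda m}\le\sqrt J\le JB_x.\tag{B3}$$

We have $q'=u'-j+J$. Moreover $u'\ge0$, and $u'$ vanishes wherever $q>0$. Equations (B2) and (B3) thus give, almost everywhere,
$$\frac{dB}{dt}=(j-J)H(B_x)-u'\left[H(B_x)-B_u\right]\le jH(B_x)+D(B_x)B_{xx}.$$
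So $B$ is a subsolution. Initially $q=u_0$ and $B=\beta(x-1)\le0\le M$. Since $B\le B^0$, it also lies below $M$ at both electrodes.

When $Z$ first reaches $\ell$, we have $q=0$ and all ramps are complete. Comparison then gives
$$s(0,t)\ge B^0_x(0,\ell)\ge\beta+1>a,$$
which contradicts admissibility. ∎

Now let $n=|\mathcal S|\ge\frac12\log_2J$, and choose $\Lambda=(\gamma n/2)^2$. For large $J$ this is at least one. By Lemma 4, every $\ell\in(u_0+1,Q/2)$ has at least $n/2$ scales that are not calm. This interval has length at least $Q/4$.

An excursion of depth $\Delta$ prevents $m$ from being calm only if $m<\Delta/\Lambda$, and then only for $\ell$ in an interval of length $m$. These lengths sum over $m$ to at most $2\Delta/\Lambda$. Summing over excursions gives
$$\frac n2\cdot\frac Q4\le\frac{4V}{\Lambda}.$$
Hence $V\ge\gamma^2n^3Q/128$, which proves Eq. (2.5). ∎
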